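# LEARNING CONTACT MAPS WITH ONE GATE: AN EXACT UNIVERSALITY CRITERION AND DOUBLY LOGARITHMIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contact networks alternate strict blocks, which lift symplectic maps, with gates, which may rescale the contact form. Existing density theorems give sufficient conditions on trainable gate families and no bound on depth. We characterize the universal gate families. A family is universal in every $C^r$ exactly when some gate has a nonconstant conformal factor and the networks can shrink and enlarge balls arbitrarily. For global gates supplied with their inverses, the second condition can be replaced by the absence of a common period in the action variable. We then bound the depth. Any one gate with nonconstant factor, together with its inverse and two dilations, approximates every coorientation-preserving contactomorphism to $C^r$ accuracy $\varepsilon$ on a compact set using $O((r+1)\log\log(1/\varepsilon))$ gates. The prolongation of a single linear shear achieves this bound on its own. For prolonged gates, a depth linear in $r$ is necessary.

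## 1 INTRODUCTION

A learned contact map can describe dissipation while keeping the value and slope of a profile compatible. Lifts of symplectic networks (Jin et al., 2020; Turaev, 2003) supply the strict contact maps, which preserve volume. All further expressivity must come from the layers placed between the strict blocks. We call these layers *gates*, and ask which gates suffice and how many are needed.

Two recent theorems establish density. Building on the splitting theorem of Kevrekidis (2026), Anonymous (2026, Theorem 4.2) approximates contact Hamiltonian flow maps in $C^r$ by strict blocks and prolonged base maps. That theorem requires the base family to approximate every base flow in $C^{r+1}$, and assumes that the splitting subflows are defined. Lowell, Sackel and Sullivan (2026, Theorem 1.1) approximate every coorientation-preserving contactomorphism by two explicit types of trainable layers. Neither theorem characterizes the universal gate families or bounds the depth in terms of the accuracy. Appendix F discusses further work and the origins of our methods.

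We show that the gates need no approximation power of their own. Viewed at small scales, one gate with nonconstant conformal factor generates all contact dynamics together with the strict blocks. Universality then depends only on whether a network can reach those scales and return. At small scales the strict blocks can also separate many thin slabs and correct them simultaneously, which leads to a rapidly convergent iteration.

Our contributions are:

- **Exact criterion.** We give necessary and sufficient conditions for universality of an arbitrary family of smooth gates. The gates may be partially defined, and need not come with inverses or belong to flows. In particular, $C^0$ universality implies $C^r$ universality for all $r$.
- **Depth bounds.** We prove an upper bound of order $(r+1)\log\log(1/\varepsilon)$, with an absolute leading constant, and a lower bound of order $r$ for prolonged gates.
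- **A stronger modular theorem.** The base family need only approximate one linear shear. Approximation in $C^1$ gives density in every $C^r$, and approximation in $C^{r+1}$ gives the depth bound.

## 2 CONTACT MAPS AND THE APPROXIMATION PROBLEM

**Contact maps.** Let $M=\mathbb R^{2n+1}$, $n\ge1$, with coordinates $z=(x,u,p)$ and contact form $\alpha=du-p\cdot dx$. Write $y=\pi(z)=(x,p)$. A *contact embedding* is an injective $C^\infty$ map $G$ from an open subset of $M$ to $M$ with
$$G^*\alpha=c_G\,\alpha,\qquad c_G>0 .$$
We call $c_G$ its *factor*. Its Jacobian determinant is $c_G^{\,n+1}$. Let $\mathrm{Cont}$ be the group of contact embeddings that are diffeomorphisms of $M$, and let $\mathcal S$ be the subgroup of *strict* maps, those with factor one. Strict maps have the form $(X(y),\,u+a(y),\,P(y))$ with $(X,P)$ symplectic.

We use the vertical translations and the dilations
$$T_t(x,u,p)=(x,u+t,p),\qquad \delta_t(x,u,p)=(tx,t^2u,tp)\quad(t\ne0).$$
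Every strict map commutes with $T_t$. The dilation $\delta_t$ has factor $t^2$, so it normalizes $\mathcal S$, and $\delta_{-1}$ is strict.

**Targets.** The flow $\Phi_H^t$ of a Hamiltonian $H$ is generated by
$$X_H=H_p\cdot\partial_x-(H_x+pH_u)\cdot\partial_p+(p\cdot H_p-H)\,\partial_u .$$
Our targets are all elements of $\mathrm{Cont}$, restricted to compact sets $K$. They include every flow map defined near $K$, because $H$ can be cut off away from the trajectories of $K$. The norm $\|\cdot\|_{C^r(K)}$ is the largest supremum on $K$ of a partial derivative of order at most $r$.

## 3 GATED CONTACT ARCHITECTURES

**Networks.** A *gate family* $\mathcal G$ is any set of contact embeddings. A *network of depth $m$* is a composition
$$s_m\circ G_m\circ s_{m-1}\circ\cdots\circ G_1\circ s_0,\qquad s_j\in\mathcal S,\quad G_j\in\mathcal G,$$
on its natural domain. Thus depth counts gates. The family is *$r$-universal* if, for all $\Phi\in\mathrm{Cont}$, compact $K$ and $\varepsilon>0$, some network defined on $K$ is within $\varepsilon$ of $\Phi$ in $C^r(K)$.

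**Three properties.** A gate is *nonlinear* if its factor is not locally constant. A family is *resizing* if, for every compact $K$ and nonempty open $O$, there are networks $N,N'$ such that $N$ is defined on $K$ and
$$N(K)\subset O,\qquad K\subset N'(O\cap\operatorname{dom}N').$$
A number $\kappa>0$ is a *common period* of $\mathcal G\subset\mathrm{Cont}$ if $GT_\kappa G^{-1}\in\{T_\kappa,T_{-\kappa}\}$ for every $G\in\mathcal G$.

**Prolonged gates.** A base map $B(x,u)=(X,U)$ has prolongation $\operatorname{pr}(B)=(X,U,P)$, where
$$P=(U_x+U_up)(X_x+X_up)^{-1},\qquad c_{\operatorname{pr}(B)}=U_u-PX_u. \tag{1}$$
Our main example is the linear shear $B_\star(x,u)=(x+ue_1,u)$. Its prolongation is the nonlinear gate
$$G_\star(x,u,p)=\Big(x+ue_1,\ u,\ \frac{p}{1+p_1}\Big),\qquad p_1>-1, \tag{2}$$
with factor $1/(1+p_1)$. It has no trainable parameter.

## 4 APPROXIMATION THEORY

**Which gates are universal.** The first result identifies all obstructions to density.

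**Theorem 4.1 (Exact universality criterion).** *For any gate family $\mathcal G$, the following are equivalent.*

*(i) $\mathcal G$ is $0$-universal.*

*(ii) $\mathcal G$ is $r$-universal for every $r$.*

*(iii) $\mathcal G$ contains a nonlinear gate and is resizing.*

*If $\mathcal G\subset\mathrm{Cont}$ is closed under inversion, they are also equivalent to:*

*(iv) $\mathcal G$ contains a nonlinear gate and has no common period.*

Appendix B proves a dichotomy for closed Lie algebras containing the strict Hamiltonians, and Appendix C deduces the theorem.

For example, one nonlinear gate on an arbitrarily small domain becomes universal when $\delta_2$ and $\delta_{1/2}$ are added. A vertical gate $(x,g(u),g'(u)p)\in\mathrm{Cont}$ and its inverse are universal exactly when $g$ is not affine and $g(u)-u$ is not periodic. Thus $g=u+\frac12\tanh u$ and $g=2u+\sin u$ work, while $g=u+\frac12\sin u$ does not. The first of these is not universal without its inverse, since it cannot decrease volume.

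**How many gates are needed.** The second result applies to every nonlinear gate.

**Theorem 4.2 (Doubly logarithmic depth).** *There is an absolute constant $C_0$ with the following property. Let $G$ be a nonlinear gate, $r\ge0$ an integer, $\Phi\in\mathrm{Cont}$, and $K$ compact. For every sufficiently small $\varepsilon>0$ and every $0<t\le\varepsilon$, there is a network $W$ with gates $G,G^{-1}$ such that $\delta_t^{-1}W\delta_t$ is defined on $K$ and*
$$\|\delta_t^{-1}W\delta_t-\Phi\|_{C^r(K)}<\varepsilon,\qquad \operatorname{depth}W\le C_0(r+1)\log\log(1/\varepsilon).$$

The threshold for $\varepsilon$ depends on $n,G,r,\Phi,K$. The proof is in Appendix D. It cuts the domain into thin slabs and spreads them apart by a strict map. Strict Hamiltonians pulled back by the gate then encode Taylor coefficients of the current error on many slabs at once. A block of $O(r+1)$ gates raises the error bound to the power $11/10$, however many slabs there are.

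**Modular approximation.** Following Anonymous (2026), a family is an *$r$-approximator* for a class of maps if it approximates each member in $C^r$ on every compact subset of that member's domain.

**Corollary 4.3 (One shear suffices).** *Fix $r$, $\Phi\in\mathrm{Cont}$ and a compact set $K$. Let $\varepsilon$ be sufficiently small, and put $m=C_0(r+1)\log\log(1/\varepsilon)+4$.*

*(a) A network of depth at most $m$ whose only gate is $G_\star$ approximates $\Phi$ within $\varepsilon$ in $C^r(K)$.*

*(b) Let $\mathcal A$ be an $r$-approximator for $\mathcal S$. Let $\mathcal B$ be a family of smooth base maps that is a $1$-approximator for the single map $B_\star$. Then an alternating composition of members of $\mathcal A$ and prolongations of members of $\mathcal B$ approximates $\Phi$ within $\varepsilon$ in $C^r(K)$. The prolonged factors are nonsingular on the compact sets they receive. If $\mathcal B$ is an $(r+1)$-approximator for $B_\star$, at most $m$ prolonged factors are needed.*

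*(c) Every universal family containing a nonlinear gate and its inverse achieves this accuracy at depth $O(\log(1/\varepsilon))$.*

Since $B_\star$ is a base flow map, part (b) contains Theorem 4.2 of Anonymous (2026). It weakens the hypothesis on the base family, removes the assumption on subflows, and adds a depth bound. The derivative lost under prolongation matters when factors are replaced one at a time, but $C^1$ control is enough for density in every $C^r$.

The shear is also a triangular base block of that paper, and $\lambda^{-1}\tanh(\lambda u)\to u$ smoothly on compact sets as $\lambda\to0$. The depth bound therefore applies to triangular CONTACTNET, without the base-density condition in its Corollary 4.3(b).

**A lower bound.** Arbitrarily expressive base maps cannot make the depth independent of $r$.

**Proposition 4.4.** *Suppose $(m+1)(n+2)(2n+1)^2\le r$. Then some contact Hamiltonian flow map is not a $C^r$ limit, on any neighborhood of the origin, of networks of depth at most $m$ whose gates are prolongations.*

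Corollary 4.3 and Proposition 4.4 are proved in Appendix E.

## 5 LIMITATIONS AND CONCLUSION

**Scope.** Depth counts stages, each with one gate and one strict block. The strict blocks grow in complexity as $\varepsilon$ decreases, and we do not bound their parameters or their number of Hénon atoms. The construction has large constants and uses strong rescalings, so it is not a training procedure. For families outside case (iv), resizing is a condition on compositions and may take work to verify. We do not know whether the factor $\log\log(1/\varepsilon)$ is necessary.

**Conclusion.** Given expressive strict blocks, contact universality amounts to one nonconstant factor and the ability to change scale. A fixed prolonged shear provides both, and doubly logarithmically many copies of it reach a prescribed accuracy.

## REFERENCES

E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Inventiones Mathematicae*, 110, 1992.

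Anonymous. Learning contact maps: universality and inversion through folded fronts. Submission to ICLR 2027, 2026.

P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. *Israel Journal of Mathematics*, 267:237–252, 2025. arXiv:2210.14710.

Y. Billig and V. Futorny. Classification of irreducible representations of Lie algebra of vector fields on a torus. *Journal für die reine und angewandte Mathematik*, 720, 2016.

Y. Cai and X.-C. Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.

H. Geiges. *An Introduction to Contact Topology*. Cambridge University Press, 2008.

J. Gong, P. Jin, D. Kuang, L. Li, and Y. Tang. CSympNet-ID: conformal-symplectic map learning for linearly damped Hamiltonian systems. arXiv:2607.03339, 2026.

P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132:166–179, 2020.

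G. A. Kevrekidis. Local universal splitting integrators for contact Hamiltonian systems. arXiv:2605.09103, 2026.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

F. Loray and J. C. Rebelo. Minimal, rigid foliations by curves on $\mathbb{CP}^n$. *Journal of the European Mathematical Society*, 5, 2003.

M. Lowell, K. Sackel, and M. Sullivan. Neural networks in contact geometry. arXiv:2612.47119, 2026.

J. Moser. A new technique for the construction of solutions of nonlinear differential equations. *Proceedings of the National Academy of Sciences*, 47, 1961.

L. Nachbin. Sur les algèbres denses de fonctions différentiables sur une variété. *Comptes Rendus de l'Académie des Sciences*, 228, 1949.

I. Nakai. Separatrices for non solvable dynamics on $\mathbb C,0$. *Annales de l'Institut Fourier*, 44, 1994.

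E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 16:123–135, 2003.

## A CONTACT GEOMETRY AND LOCAL TOOLS

**Horizontal fields.** Put $R=\partial_u$ and $E_i=\partial_{x_i}+p_iR$. The fields $E_i,\partial_{p_i}$ span $\ker\alpha$, and $[\partial_{p_i},E_i]=R$. Consequently,
$$df|_{\ker\alpha}=0\ \text{on an open set}\quad\Longrightarrow\quad f\ \text{is locally constant there}. \tag{3}$$
Write $X_H=Z_H-HR$, where $Z_H=\sum_i\big(H_{p_i}E_i-(E_iH)\partial_{p_i}\big)$. Then
$$\alpha(X_H)=-H,\qquad \mathcal L_{X_H}\alpha=-H_u\alpha,\qquad [X_F,X_H]=X_{\{F,H\}},\quad \{F,H\}=X_FH+F_uH .$$
The pullback of $X_H$ by a contact embedding $\gamma$ has Hamiltonian $(H\circ\gamma)/c_\gamma$.

**Strict motions.** The strict maps $(x,u,p)\mapsto(x+a,\,u+b\cdot x+t,\,p+b)$ act transitively on $M$. Every linear symplectic map has a unique strict lift fixing the origin, which depends smoothly on the map.

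**Composition.** Fix a finite composition of smooth maps defined on a compact set. Perturb each factor by a small amount $\eta$ in $C^r$, on a compact neighborhood of the set it receives. By the chain rule and the mean value theorem, the composition stays defined and changes by $O(\eta)$ in $C^r$. We use this without further comment. Convergence in $C^\infty$ always means convergence of all derivatives on compact sets.

For any map $G$, write $G_{[t]}=\delta_t^{-1}G\delta_t$.

**Lemma A.1 (Blow-up).** *Let $G$ be a contact embedding fixing $0$. Put $\lambda=c_G(0)^{1/2}$ and $\ell(y)=(d\log c_G)_0(x,0,p)$. Then $G_{[t]}(z)$ extends smoothly in $(t,z)$ across $t=0$, and $G_{[0]}=s\delta_\lambda$, where $s$ is the strict lift, fixing $0$, of a linear symplectic map. This $s$ commutes with dilations. If $s=\mathrm{id}$, then in $C^\infty$*
$$\delta_\lambda^{-1}G_{[t]}=\mathrm{id}+tX_H+O(t^2),\qquad H_u=-\ell(y). \tag{4}$$

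*Proof.* Write $G=(X,U,P)$. The contact identity gives $dU_0=c_G(0)\,du$. Hence $X(\delta_tz)/t$, $P(\delta_tz)/t$ and $U(\delta_tz)/t^2$ extend smoothly. At $t=0$ the first two are linear in $y$, and the third is $c_G(0)u$ plus a quadratic form in $y$. The factor of $G_{[t]}$ is $c_G\circ\delta_t$, so $G_{[0]}$ has constant factor $\lambda^2$. This gives the claims about $s$.

If $s=\mathrm{id}$, the family in (4) passes through the identity and has factor $1+t\ell+O(t^2)$. Its velocity at $t=0$ is therefore a contact field $X_H$ with $-H_u=\ell$. □

Call $G$ *normalized*, with data $(\lambda,\ell)$, if $G(0)=0$ and $s=\mathrm{id}$. Composing with strict maps normalizes any contact embedding at any point $z$ of its domain. Then $\lambda^2=c_G(z)$, and $\ell\ne0$ exactly when $dc_G|_{\ker\alpha}\ne0$ at $z$. If $G_1,G_2$ are normalized, so is $G_2G_1$, with data
$$(\lambda_1\lambda_2,\ \ell_1+\lambda_1\ell_2). \tag{5}$$
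Conjugation by $\delta_{-1}$ replaces $(\lambda,\ell)$ by $(\lambda,-\ell)$.

The next lemma is the contact disk theorem (Geiges, 2008, Theorem 2.6.7). We recall its proof.

**Lemma A.2 (Extension).** *A contact embedding defined near a closed ball centered at $0$ agrees near that ball with the time-one map of a compactly supported time-dependent Hamiltonian.*

*Proof.* A path of strict motions reduces to the case $G(0)=0$. The path $G_{[t]}$, $0\le t\le1$, is defined on a slightly larger ball and joins $G$ to $s\delta_\lambda$. The symplectic group is connected, so $s\delta_\lambda$ can be joined to the identity. The velocity of the resulting smooth path of contact embeddings is $X_{H_t}$ on their images. Cut off $H_t$ outside a neighborhood of the track of the ball. □

A *closed class* is a set $\mathcal P$ of contact embeddings that contains $\mathcal S$, is closed under composition, and contains every contact embedding for which it is an $r$-approximator for all $r$. With flows taken on their maximal domains, put
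$$\mathfrak g(\mathcal P)=\{H\in C^\infty(M):\ \Phi_H^t\in\mathcal P\text{ for all }t\in\mathbb R\}.$$

We use the product formula. If $\Psi_t=\mathrm{id}+tX_H+o(t)$ in $C^\infty$ as $t\downarrow0$, then for $T>0$
$$\Psi_t^{\lfloor T/t\rfloor}\longrightarrow\Phi_H^T\quad\text{in }C^\infty\text{ on the domain of }\Phi_H^T. \tag{6}$$
This is the convergence theorem for consistent one-step methods, applied to the induced maps on $r$-jets.

**Lemma A.3 (The Lie algebra of a closed class).** *The set $\mathfrak g(\mathcal P)$ is a closed Lie subalgebra of $C^\infty(M)$ containing all functions of $y$. It is invariant under $H\mapsto(H\circ\gamma)/c_\gamma$ whenever $\gamma\in\mathrm{Cont}$ and $\gamma^{\pm1}\in\mathcal P$. If $\mathfrak g(\mathcal P)=C^\infty(M)$, then $\mathrm{Cont}\subset\mathcal P$.*

*Proof.* Closedness follows from continuous dependence of flows on vector fields. For sums and brackets, apply (6) to $\Phi_F^t\Phi_H^t$ and to the commutator of $\Phi_F^{\sqrt t}$ and $\Phi_H^{\sqrt t}$. Compactly supported functions of $y$ generate flows in $\mathcal S$, and are dense among functions of $y$. Invariance follows by conjugating flows. For the last claim, use Lemma A.2 and approximate the Hamiltonian by one that is piecewise constant in time. □

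## B LIE ALGEBRAS CONTAINING THE STRICT HAMILTONIANS

In operator identities, a function stands for multiplication by that function.

**Lemma B.1.** *For smooth functions $f,\ell$ of $y$,*
$$Z_\ell\, f\,Z_\ell=X_{f\ell}X_\ell-\tfrac12X_{f\ell^2}X_1-\tfrac12X_fX_{\ell^2}. \tag{7}$$

*Proof.* Put $Z=Z_\ell$ and $g=X_f(\ell)=-Z(f)$, and note that $Z(\ell)=0$. We have $X_1=-R$, $X_{f\ell}=\ell X_f+fZ$ and $X_{f\ell^2}=\ell^2X_f+2f\ell Z$. Therefore
$$
\begin{aligned}
X_{f\ell}X_\ell&=\ell X_fZ-\ell gR-\ell^2X_fR+fZ^2-f\ell ZR,\\
X_{f\ell^2}X_1&=-\ell^2X_fR-2f\ell ZR,\\
X_fX_{\ell^2}&=2gZ+2\ell X_fZ-2\ell gR-\ell^2X_fR .
\end{aligned}
$$
The right side of (7) is thus $fZ^2-gZ=ZfZ$. □

**Proposition B.2 (Dichotomy).** *Let $\mathfrak g\subset C^\infty(M)$ be a closed Lie subalgebra that contains all functions of $y$ and is invariant under composition with strict maps. Either $\mathfrak g=C^\infty(M)$, or there is $\kappa>0$ such that $H_u\circ T_\kappa=H_u$ for every $H\in\mathfrak g$.*

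*Proof.* Throughout, $f$ denotes an arbitrary smooth function of $y$.

*Step 1: $fH_u\in\mathfrak g$ for all $H\in\mathfrak g$.* Let $\mathcal U$ be the associative algebra of linear operators that preserve $\mathfrak g$. It contains $X_f=\{f,\cdot\}$. Taking $\ell=x_i$ and $\ell=p_i$ in (7) shows that it contains $\partial_{p_i}f\partial_{p_i}$ and $E_ifE_i$.

Let $V,V'$ be $\partial_{p_i},E_i$ in either order. Then $[[VV',x_i],p_i]=1$. Expanding the commutators and multiplying by $f$ gives $f=\sum_{j=1}^4f_jVV'g_j$, with $f_j,g_j$ functions of $y$. Hence
$$VfV'=\sum_j(Vf_jV)(V'g_jV')\in\mathcal U .$$
It follows that $\mathcal U$ contains
$$\sum_i\big(\partial_{p_i}fE_i-E_if\partial_{p_i}\big)=Z_f+nfR=X_f+(n+1)fR,$$
and therefore contains $fR$.

*Step 2: vertical slices.* Let
$$\mathcal W=\{w\in C^\infty(\mathbb R):\ f(y)w(u)\in\mathfrak g\text{ for all }f\}.$$
This is a closed, translation-invariant subspace containing the constants. We claim that it contains $H_u(x_0,\cdot,p_0)$ for all $H\in\mathfrak g$ and all $(x_0,p_0)$. After composing $H$ with a strict motion, we may take $(x_0,p_0)=0$.

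Let $\psi_\epsilon$ be a standard mollifier on $\mathbb R^{2n}$. By Step 1 and strict invariance, $\mathfrak g$ contains
$$f(y)\,\psi_\epsilon(x-a,p-b)\,H_u\big(x-a,\ u-b\cdot(x-a),\ p-b\big)$$
for every $(a,b)$. The integral over $(a,b)$ is a $C^\infty$ limit of finite Riemann sums, so it lies in $\mathfrak g$. It equals
$$f(y)\int\psi_\epsilon(v,v')\,H_u\big(v,\ u-(p-v')\cdot v,\ v'\big)\,dv\,dv',$$
which tends to $f(y)H_u(0,u,0)$ in $C^\infty$ as $\epsilon\to0$. This proves the claim.

*Step 3: $\mathcal W$ is an algebra.* For $w_1,w_2\in\mathcal W$,
$$\{fw_1,x_1w_2\}-\{x_1fw_1,w_2\}=f_{p_1}w_1w_2 .$$
Every function of $y$ has the form $f_{p_1}$, so $w_1w_2\in\mathcal W$.

If the members of $\mathcal W$ share a positive period, Step 2 gives the second alternative. Otherwise translation invariance implies that $\mathcal W$ separates points, and that at each point some member has nonzero derivative. Nachbin's theorem (1949) states that a unital subalgebra of $C^\infty(\mathbb R)$ with these two properties is dense. Thus $\mathcal W=C^\infty(\mathbb R)$. Then $\mathfrak g$ contains all polynomials, and so equals $C^\infty(M)$. □

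## C PROOF OF THE UNIVERSALITY CRITERION

In the three lemmas below, $\mathcal G$ contains a nonlinear gate and is resizing.

**Lemma C.1 (Prescribed scale).** *For every $\lambda>0$ there is a normalized network with data $(\lambda,\ell)$ and $\ell\ne0$.*

*Proof.* Let $I$ be the set of values $\log\lambda$ attained with $\ell\ne0$. By (3), a nonlinear gate has $dc_G|_{\ker\alpha}\ne0$ on a nonempty open set. Normalizing at the points of this set shows that $I$ contains an open interval.

By (5), $I$ is stable under adding $\log\lambda_2$ for any normalized network with data $(\lambda_2,\ell_2)$. Indeed, at least one of $\pm\ell_1+\lambda_1\ell_2$ is nonzero when $\ell_1\ne0$, and both signs are available. In particular, $I$ contains arbitrarily long intervals.

Resizing and comparison of volumes give networks whose factors are respectively less than one and greater than one at some point. So $I$ is stable under one positive and one negative translation. Hence $I=\mathbb R$. □

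**Lemma C.2 (Universality at small scales).** *Let $\Theta\in\mathrm{Cont}$, let $K$ be compact, and fix $r$ and $\varepsilon>0$. For every sufficiently small $t>0$, some network $W$ satisfies $\|W_{[t]}-\Theta\|_{C^r(K)}<\varepsilon$.*

*Proof.* Let $\mathcal P$ consist of the contact embeddings having this property for all $r,\varepsilon$ and all compact subsets of their domains. Since dilations normalize $\mathcal S$, this is a closed class. Put $\mathfrak g=\mathfrak g(\mathcal P)$.

Take a normalized network $N$ with $\lambda=1$ and $\ell\ne0$. By (4),
$$N_{[t]}=\mathrm{id}+tX_H+O(t^2),\qquad(\delta_{-1}N\delta_{-1})_{[t]}=N_{[-t]}=\mathrm{id}-tX_H+O(t^2).$$
Formula (6) gives $H\in\mathfrak g$. Since $H+u\ell$ is a function of $y$, also $u\ell\in\mathfrak g$.

For $f=f(y)$, the bracket $\{f,u\ell\}$ equals $-uZ_\ell(f)$ plus a function of $y$. Here $Z_\ell(f)$ is the derivative of $f$ in a fixed nonzero direction, so it can be any function of $y$. Thus $\mathfrak g$ contains $up_1$, $ux_1$ and
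$$\{up_1,ux_1\}=u^2+ux_1p_1 .$$
The $u$-derivative of this function is not periodic. Proposition B.2 and Lemma A.3 give $\mathrm{Cont}\subset\mathcal P$. □

**Lemma C.3 (Changing scale).** *Let $\mathbb B$ be a closed ball centered at $0$. There are $\Xi,\Xi'\in\mathrm{Cont}$ and, for large $k$, networks $N_k,N_k'$ of depth $O(k)$ such that, for every $r$,*
$$\|\delta_{2^k}N_k-\Xi\|_{C^r(\mathbb B)}+\|N_k'\delta_{2^{-k}}-\Xi'^{-1}\|_{C^r(\Xi'(\mathbb B))}=O(2^{-k}).$$

*Proof.* Take a normalized network $N$ with $\lambda=1/2$. By (4), the maps $J_k=\delta_{2^{k+1}}N\delta_{2^{-k}}$ equal $\mathrm{id}+O(2^{-k})$ in every $C^r$ on the ball of radius two. Fix a large $k_0$. The errors are summable, so the products
$$J_{k-1}\cdots J_{k_0}=\delta_{2^k}N^{k-k_0}\delta_{2^{-k_0}}$$
are defined on the unit ball and are bounded there in every $C^r$. Consecutive products differ by $O(2^{-k})$. Their limit is $C^1$-close to the identity, and so is a contact embedding.

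By resizing, some network $N_0$ maps $\mathbb B$ into the image of the open unit ball under $\delta_{2^{-k_0}}$. Put $N_k=N^{k-k_0}N_0$. Then $\delta_{2^k}N_k$ converges near $\mathbb B$ at the stated rate. Lemma A.2 extends the limit to $\Xi\in\mathrm{Cont}$.

The family of inverse gates also contains a nonlinear gate and is resizing. Its networks are the inverses of those of $\mathcal G$. The first part, applied to this family and a larger ball, gives $\delta_{2^k}(N_k')^{-1}=\Xi'+O(2^{-k})$ on that ball. For large $k$ the images contain $\Xi'(\mathbb B)$, and the inverse function theorem gives the second estimate. □

*Proof of Theorem 4.1.* Clearly (ii) implies (i).

*(i) implies (iii).* To map $K$ into $O$, approximate a suitable dilation followed by a strict motion. To cover $K$, choose a closed ball in $O$ and a target that maps its interior over $K$. By degree theory, every sufficiently close continuous approximation on that ball also covers $K$.

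Suppose there is no nonlinear gate. Then a network defined on a ball has constant Jacobian there. Let networks $N_j$ converge uniformly on that ball to $\Phi\in\mathrm{Cont}$, and let $b$ be a smaller closed ball inside it. The sets $\Phi^{-1}N_j(b)$ lie between concentric balls whose radii tend to that of $b$, the inner inclusion again by degree. Hence $\operatorname{vol}N_j(b)\to\operatorname{vol}\Phi(b)$, so $\Phi$ has constant Jacobian on the original ball. This fails for some targets, contradicting (i).

*(iii) implies (ii).* Choose $\mathbb B$ containing $K\cup\Phi(K)$ in its interior, and apply Lemma C.3. Put $\Theta=\Xi'\Phi\,\Xi^{-1}$ and $t=2^{-k}$. For any network $W$,
$$N_k'WN_k=(N_k'\delta_t)\,W_{[t]}\,(\delta_t^{-1}N_k).$$
Therefore
$$\|N_k'WN_k-\Phi\|_{C^r(K)}\le C\big(t+\|W_{[t]}-\Theta\|_{C^r(\Xi(\mathbb B))}\big) \tag{8}$$
whenever the right side is small. Lemma C.2 makes it arbitrarily small.

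Now let $\mathcal G\subset\mathrm{Cont}$ be closed under inversion, so that the networks form a group $\Gamma$.

*(i) implies (iv).* A nonlinear gate exists by (iii). If $\kappa$ were a common period, every network would send $0$ and $T_\kappa0$ to points at distance $\kappa$. Their images under $\delta_2$ are at distance $4\kappa$.

*(iv) implies (ii).* Let $\mathcal P$ be the closed class of contact embeddings for which $\Gamma$ is an $r$-approximator for all $r$. Suppose (ii) fails. Lemma A.3 and Proposition B.2 give $\kappa>0$ such that $H_u$ is $\kappa$-periodic for all $H\in\mathfrak g(\mathcal P)$. Then $H(T_{j\kappa}z)$ is affine in $j\in\mathbb Z$. In particular, every positive $H\in\mathfrak g(\mathcal P)$ is $\kappa$-periodic.

Apply this to $1/c_\gamma$ and to $(f\circ\pi\gamma)/c_\gamma$, for $\gamma\in\Gamma$ and $f>0$. It follows that the closed subgroup
$$\Lambda=\{t\in\mathbb R:\ \pi\gamma T_t=\pi\gamma\ \text{ for all }\gamma\in\Gamma\}$$
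contains $\kappa$. For $t\in\Lambda$, the contact map $\gamma T_t\gamma^{-1}$ has the form $(x,u+\sigma(z),p)$. It pulls $\alpha$ back to $\alpha+d\sigma$, so $\sigma$ is constant by (3). Since $\Gamma$ is a group, $\sigma\in\Lambda$. Thus conjugation by $\gamma$ induces an automorphism of $\Lambda$.

If $\Lambda$ is discrete, its positive generator is a common period. If $\Lambda=\mathbb R$, every $\gamma$ sends $R$ to a multiple of $R$, so
$$0=\iota_R\gamma^*d\alpha=(Rc_\gamma)\alpha-dc_\gamma .$$
Then every $c_\gamma$ is constant by (3). Both cases contradict (iv). □

## D PROOF OF THE DEPTH BOUND

### D.1 Hamiltonians available with two gates

Let $G$ be a nonlinear gate, with factor $c$. By (3), after composing with strict maps we may assume $G(0)=0$ and $c_{p_1}(0)\ne0$. The field $Y=G^*R=X_{-1/c}$ then satisfies $Yx_1\ne0$ and $Yu>0$ at the origin.

Let $U$ be the preimage under $G$ of a small open cube about $0$. Choose it so that $\overline U$ is a compact subset of the domain of $G$, and $|Yx_1|\ge\beta$ and $Yu\ge\beta$ on $U$ for some $\beta>0$. The fibers of $\pi G$ in $U$ are exactly the orbits of $Y$ in $U$.

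For $0<\tau\le1$ put $d_\tau(x,u,p)=(\tau x,\tau u,p)$. This map has constant factor $\tau$. A *$\tau$-word* is a map $d_\tau^{-1}Wd_\tau$, where $W$ is a network with gates $G^{\pm1}$, and its depth is that of $W$. Strict maps are $\tau$-words of depth zero, and depths add under composition. Define
$$Q_a=[-a\rho,a\rho]^{2n+1},\qquad \Omega_a=\{z:\ |x_1|\le a\rho/\tau,\ \text{all other coordinates in }[-a\rho,a\rho]\},$$
where $\rho\le1$ is fixed so that $Q_5\subset U$. Then $\Omega_5\subset U_\tau:=d_\tau^{-1}U$.

Put $c_\tau=c\circ d_\tau$. Call a function on $U_\tau$ *tilted* if it has the form
$$F=\frac{f\circ\pi Gd_\tau}{\tau c_\tau},\qquad f\in C_c^\infty(\mathbb R^{2n}).$$
Along trajectories staying in $U_\tau$, its time-one flow is $(Gd_\tau)^{-1}\Phi_f^1\,Gd_\tau$. This is a $\tau$-word of depth two.

The fibers of $\pi Gd_\tau$ in $U_\tau$ are the orbits of
$$Y_\tau=\tau\,d_\tau^*Y=(Y^x,\,Y^u,\,\tau Y^p)\circ d_\tau .$$
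The field $Y_\tau$, the functions $c_\tau^{\pm1}$ and all their derivatives are bounded on $U_\tau$ independently of $\tau$. Moreover $|Y_\tau x_1|\ge\beta$ and $Y_\tau u\ge\beta$.

**Lemma D.1 (Parallel interpolation).** *There is $L\ge1$, independent of $\tau$, with the following properties. For $j\in\mathbb Z$ let $\Sigma_j=\{z\in\operatorname{int}\Omega_5:x_1=Lj\}$, and let $O_j$ be the union of the $Y_\tau$-orbits through $\Sigma_j$.*

*(a) The open sets $O_j$ are disjoint. The projections $\Pi_j:O_j\to\Sigma_j$ along orbits are smooth, and their derivatives of each positive order are bounded on $O_j\cap\Omega_5$ independently of $j$ and $\tau$.*

*(b) For any $g_j\in C_c^\infty(\Sigma_j)$, the function equal to $(g_j\circ\Pi_j)/c_\tau$ on each $O_j$, and to zero elsewhere, is tilted.*

*Proof.* Since $Y_\tau u\ge\beta$, an orbit segment with both ends in $\Omega_5$ lasts at most $10\rho/\beta$. It therefore changes $x_1$ by less than a constant $L\ge1$. Also $x_1$ is strictly monotone on orbits. Hence each orbit meets $\bigcup_j\Sigma_j$ at most once, and does so transversally.

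The derivative bounds follow from the variational equations over this bounded time, and from implicit differentiation of the hitting time using $|Y_\tau x_1|\ge\beta$.

For (b), the map $\pi Gd_\tau$ sends $\bigcup_j\Sigma_j$ diffeomorphically onto an open subset of $\mathbb R^{2n}$. Only finitely many $\Sigma_j$ are nonempty. Define $f$ by transporting the functions $\tau g_j$ and extending by zero. □

### D.2 One correction step

For $\nu\ge1$ define the scaled norms
$$\|g\|_{j,\nu;\Omega}=\max_{0\le i\le j}\nu^{-i}\sup_\Omega|D^ig| .$$
Write $g=O_\nu(\eta)$ if $\|g\|_{j,\nu;\Omega}\le C_j\eta$ for every $j$. Constants may depend on $n,G,\rho$ and the exponent $A$ below, but not on $\mu,\nu,\tau$ or $\Psi$. These bounds multiply under products, and a derivative costs a factor $\nu$.

We use two standard estimates. Both reduce to the case $\nu=1$ under the change of variables $z\mapsto\nu z$.

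- **(E1)** Suppose $S-\mathrm{id}=O_\nu(\eta)$ on $\Omega$ with $\eta\le1/\nu$, and $g=O_\nu(\eta')$ on a box containing $\Omega\cup S(\Omega)$. Then $g\circ S-g=O_\nu(\nu\eta\eta')$ on $\Omega$. The bound of order $j$ uses only $j$ derivatives of $S$.
- **(E2)** Suppose a bounded number of vector fields $V_i$ are $O_\nu(\theta)$ on $\Omega_4$, with $\theta\le\nu^{-2}$ and $\nu$ large. Then the composition of their time-one flows is $\mathrm{id}+\sum_iV_i+O_\nu(\nu\theta^2)$ on $\Omega_3$, and the trajectories stay in $\Omega_4$.

**Lemma D.2 (Correction).** *Let $A\ge88$ be an integer and $k=A+44$. There is $\mu_0\ge3$ such that the following holds for $\mu\ge\mu_0$, $\nu=\mu^{11/10}$ and $0<\tau\le\nu^{-2}$. If a contact embedding $\Psi$ defined near $Q_1$ satisfies*
$$\|\Psi-\mathrm{id}\|_{k,\mu;Q_1}\le\mu^{-A},$$
*then there is a $\tau$-word $W$ of depth at most $120k$, defined on $Q_2\supset\Psi(Q_1)$, with*
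$$\|W\Psi-\mathrm{id}\|_{k,\nu;Q_1}\le\nu^{-A}.$$

*Proof.* Put $\eta=\mu^{-A}$, $\omega=(\mu/\nu)^k$, $h=\eta^{1/5}$ and $\theta=\nu\eta^{3/5}$. Our choice of exponents gives
$$\eta\omega=\nu^{-A-4},\qquad \eta^{6/5}\le\nu^{-A-8},\qquad h\le\nu^{-16},\qquad\theta\le\nu^{-47}. \tag{9}$$

*Step 1: a Hamiltonian for the error.* Let $v=\Psi-\mathrm{id}=(v^x,v^u,v^p)$ and $H_0=p\cdot v^x-v^u$. Direct calculation gives
$$\Psi^*\alpha=\alpha-dH_0+v^x\cdot dp-v^p\cdot dx-v^p\cdot dv^x .$$
This form vanishes on each $\partial_{p_i}$ and $E_i$. Together with $\alpha(v-X_{H_0})=0$, this yields
$$|v-X_{H_0}|\le C|v||Dv|\le C\mu\eta^2\quad\text{on }Q_1 .$$

Stein's theorem (1970, Chapter VI) provides one linear extension operator from a cube that is bounded on $W^{j,\infty}$ for every $j$. Extend $v$ by this operator. Convolve it at scale $1/\nu$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. Call the result $\bar v$, and put $H=p\cdot\bar v^x-\bar v^u$. Then $\|v-\bar v\|_{C^1(Q_1)}\le C\nu\eta\omega$, and
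$$\|H\|_{C^j(Q_5)}\le C_j\eta\nu^j\quad(j\ge0),\qquad\|H\|_{C^j(Q_5)}\le C_j\eta\omega\nu^j\quad(j\ge k). \tag{10}$$
Hence, on $Q_1$,
$$|v-X_H|+\nu^{-k}|D^k(v-X_H)|\le C(\nu\eta\omega+\mu\eta^2).$$
Interpolation between orders $0$ and $k$ on the cube gives
$$\|v-X_H\|_{k,\nu;Q_1}\le C\nu^{-A-1}. \tag{11}$$

Integrate $-H$ twice in $p_1$ from $p_1=0$, and multiply by a fixed cutoff. This gives $\widehat H$, supported in $Q_4$ and obeying (10), with $\partial_{p_1}^2\widehat H=-H$ near $Q_3$.

*Step 2: spreading the slabs.* Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Divide the integers $|j|\le3\rho\nu+2$ into their five residue classes modulo five. For each class $J$ put
$$H_J=\sum_{j\in J}\chi(\nu x_1-j)H .$$
These five functions sum to $H$ on $Q_3$. Fix one class $J$.

The slabs $\{|\nu x_1-j|\le2\}$, $j\in J$, are disjoint, and the numbers $(L-1/\nu)j$ increase with $j$. So there is a diffeomorphism $\varphi$ of $\mathbb R$ with $\varphi'\ge1$ that equals $x_1+(L-1/\nu)j$ on slab $j$, and is a translation on each half-line beyond the outermost slabs.

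Let $\sigma$ replace $(x_1,p_1)$ by $(\varphi(x_1),\,p_1/\varphi'(x_1))$ and fix the other coordinates. This map is strict, and it is a translation in $x_1$ on each slab. Since $\varphi'\ge1$, $|\varphi(x_1)-x_1|\le C\nu$ and $\tau\le\nu^{-2}$, we have $\sigma(Q_3)\subset\Omega_3$ for large $\nu$.

Write $\xi_j=x_1-Lj$, so that the image of slab $j$ is $\{|\nu\xi_j|\le2\}$. Let $\widehat H_j$ be $\widehat H$ translated by $(L-1/\nu)j$ in $x_1$, and put
$$\widetilde H=\sum_{j\in J}\chi(\nu\xi_j)\,\partial_{p_1}^2\widehat H_j .$$
Then $\widetilde H\circ\sigma=-H_J$ near $Q_3$.

*Step 3: simultaneous Taylor expansion.* Near $\Sigma_j$ use the coordinates $(\xi_j,\Pi_j)$, in which $\partial_{\xi_j}=Y_\tau/(Y_\tau x_1)$. They cover $\Omega_3\cap\{|\nu\xi_j|\le2\}$, since an orbit starting there reaches $\Sigma_j$ in time $O(1/\nu)$. For $0\le i<k$ put
$$g_{ij}=\frac{\nu^{-i}}{i!}\,\partial_{\xi_j}^i\big(c_\tau\widehat H_j\big)\Big|_{\Sigma_j}.$$
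These functions are compactly supported in $\Sigma_j$, and are $O_\nu(\eta)$ by (10). For each $i$, Lemma D.1 combines the $g_{ij}$, $j\in J$, into one tilted function $F_i$, with $F_i=O_\nu(\eta)$ on $\Omega_5$.

Taylor's formula for $c_\tau\widehat H_j$ in the variable $\xi_j$ gives
$$\widehat H_j-\sum_{i<k}(\nu\xi_j)^iF_i=O_\nu(\eta\omega)\quad\text{on }\Omega_3\cap\{|\nu\xi_j|\le2\}.$$
Indeed, the integral remainder is $\xi_j^k=O_\nu(\nu^{-k})$ times a function that is $O_\nu(\eta\omega\nu^k)$ by the second bound in (10). With $\chi_i(x_1)=\sum_{j\in J}\chi(\nu\xi_j)(\nu\xi_j)^i$, it follows that
$$\widetilde H=\sum_{i<k}\chi_i\,\partial_{p_1}^2F_i+O_\nu(\nu^2\eta\omega)\quad\text{on }\Omega_3. \tag{12}$$

*Step 4: realization by a word.* Fix a smooth $L$-periodic function $\zeta(x_1)$ equal to $x_1$ near zero. For large $\nu$ we have $Z_\zeta\chi_iZ_\zeta=\chi_i\partial_{p_1}^2$. By (7), the sum in (12) is therefore a sum of $3k$ terms $X_aX_bF$. In each term $F$ is one of the $F_i$, the functions $a,b$ depend only on $x_1$ and are $O_\nu(1)$, and
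$$\operatorname{supp}a\subset\bigcup_{j\in J}\{|\nu\xi_j|\le1\}.$$

For a function $a(x_1)$ let $s_a=\Phi_a^1$, that is, $s_a(x,u,p)=(x,\,u-a,\,p-a'e_1)$. These strict maps satisfy $s_as_b=s_{a+b}$. To each term $X_aX_bF$ associate four Hamiltonians:
$$K_1=h^{-2}F\circ s_{h(a+b)},\quad K_2=-h^{-2}F\circ s_{hb},\quad K_3=-h^{-2}F\circ s_{ha},\quad K_4=h^{-2}F .$$
The strict maps here differ from the identity by $O_\nu(h\nu)$, so they send $\Omega_4$ into $\Omega_5$. By (E1), $X_{K_l}=O_\nu(\theta)$ on $\Omega_4$. Along trajectories in $\Omega_4$, the time-one flow of $K_l$ is a strict conjugate of a tilted flow, and so is a $\tau$-word of depth two.

Since $X_aX_bF=O_\nu(\nu^4\eta)$, (E1) also gives
$$\sum_{l=1}^4K_l=\int_0^1\!\!\int_0^1(X_aX_bF)\circ s_{h(ta+t'b)}\,dt\,dt'=X_aX_bF+O_\nu(\nu^6\eta^{6/5}).$$
Compose the four flows in the listed order, and then compose the results for all $3k$ terms. This gives a $\tau$-word $\widetilde W$ of depth $24k$. By (E2), (12) and (9), on $\Omega_3$ we have $\widetilde W-\mathrm{id}=O_\nu(\theta)$ and
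$$\widetilde W-\mathrm{id}-X_{\widetilde H}=O_\nu\big(\nu^3\eta\omega+\nu^7\eta^{6/5}+\nu\theta^2\big)=O_\nu(\nu^{-A-1}).$$

*Step 5: undoing the spreading.* Where $x_1\notin\operatorname{supp}a$, we have $K_2=-K_1$ and $K_4=-K_3$. Every flow moves points by $O(\theta)=o(1/\nu)$. Thus at a point of $\Omega_3$ with $|\nu\xi_j|\ge3/2$ for all $j\in J$, the flows cancel in pairs, and $\widetilde W$ fixes the point exactly. A point with $|\nu\xi_j|\le3/2$ stays in $\{|\nu\xi_j|<2\}$.

Consider the $\tau$-word $W_J=\sigma^{-1}\widetilde W\sigma$ on $Q_3$. On each slab it is the conjugate of $\widetilde W$ by a translation in $x_1$. Near the slab boundaries and outside the slabs it is the identity. The large derivatives of $\sigma$ between slabs therefore do not enter, and
$$W_J=\mathrm{id}-X_{H_J}+O_\nu(\nu^{-A-1}),\qquad W_J-\mathrm{id}=O_\nu(\theta)\quad\text{on }Q_3 .$$

Let $W$ be the composition of the five words $W_J$. It has depth $120k$. By (E1), on $Q_2$ it satisfies the same two estimates with $H$ in place of $H_J$. Finally,
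$$W\Psi-\mathrm{id}=(v-X_H)+(W-\mathrm{id}+X_H)+\big((W-\mathrm{id})\circ\Psi-(W-\mathrm{id})\big).$$
By (11) and (E1), the norm $\|\cdot\|_{k,\nu;Q_1}$ of the right side is at most $C(\nu^{-A-1}+\nu\eta\theta)\le C'\nu^{-A-1}$. This is at most $\nu^{-A}$ when $\mu_0$ is large. □

### D.3 Iteration

*Proof of Theorem 4.2.* For an integer $q\ge0$, apply Lemma D.2 repeatedly with $A=q+88$, $k=q+132$ and $\mu_{i+1}=\mu_i^{11/10}$. If $\|\Psi-\mathrm{id}\|_{C^k(Q_1)}\le\mu_0^{-A}$ and $\tau\le\mu_i^{-2}$, we obtain a $\tau$-word $W$ with
$$\operatorname{depth}W\le120(q+132)\,i,\qquad\|W\Psi-\mathrm{id}\|_{C^q(Q_1)}\le\mu_i^{-88}. \tag{13}$$

By Lemma A.2 we may assume that $\Phi$ is the time-one map of a compactly supported Hamiltonian. Fix $a>0$ so small that $Q_{1/2}$ contains both $\delta_aK$ and the support of the Hamiltonian generating $\Theta=\delta_a\Phi\delta_a^{-1}$.

First take $q=r+132$. Subdividing time writes $\Theta$ as a finite product of maps $\Theta_l$, supported in $Q_{1/2}$, whose inverses satisfy the hypothesis of (13). Taking $\Psi=\Theta_l^{-1}$ gives words that approximate $\Theta_l$ in $C^q(Q_1)$. Their product $W_0$ approximates $\Theta$ in $C^{r+132}(Q_{1/2})$ to any fixed tolerance. It exists for all sufficiently small $\tau$, and its depth is bounded independently of $\tau$.

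Now use (13) with $q=r$ and with $\rho/2$ in place of $\rho$. Choose the preceding tolerance so that $\Psi=W_0\Theta^{-1}$ satisfies its hypothesis. Let $i$ be the least index with $\mu_i\ge\varepsilon^{-1/2}$. For small $\varepsilon$,
$$\mu_i\le\varepsilon^{-11/20},\qquad i\le11\log\log(1/\varepsilon).$$
Given $0<t\le\varepsilon$, put $\tau=(t/a)^2$. Then $\tau\le\mu_i^{-2}$ for small $\varepsilon$, and (13) gives
$$\|WW_0-\Theta\|_{C^r(Q_{1/2})}\le C\varepsilon^{44}.$$
So $\delta_a^{-1}WW_0\delta_a$ is within $\varepsilon$ of $\Phi$ in $C^r(K)$.

The map $d_\tau\delta_a$ has constant factor $t^2$, and hence equals $s\delta_t$ for a strict $s$. The approximant therefore has the required form. Its depth is at most
$$1320(r+132)\log\log(1/\varepsilon)+C,$$
with $C$ independent of $\varepsilon$ and $t$. For small $\varepsilon$ this is at most $C_0(r+1)\log\log(1/\varepsilon)$, with $C_0=2\cdot10^5$. □

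## E PROOFS OF THE MODULAR CONSEQUENCES AND THE LOWER BOUND

*Proof of Corollary 4.3.* (a) Formula (2) gives $G_\star^{-1}=\delta_{-1}G_\star\delta_{-1}$ on $\{p_1<1\}$, so the inverse costs one gate.

For $\lambda>0$, let $s$ be the prolongation of the base map that replaces $(x_1,u)$ by $(\lambda x_1,\,u+(\lambda-1)x_1)$. It is strict, and it divides $1-p_1$ by $\lambda$. Hence $G_\star^{-1}sG_\star$ is defined on $\{p_1>-1\}$. Composing the base maps shows that it equals
$$\big(x,\ \lambda u+(\lambda-1)x_1,\ \lambda p+(\lambda-1)e_1\big).$$
This is the restriction of an element of $\mathrm{Cont}$ with constant factor $\lambda$. A strict motion takes any compact set into $\{p_1>-1\}$. So $\delta_{\sqrt\lambda}$ agrees near any compact set with a network of depth two. Substitute such networks for the two dilations in Theorem 4.2.

(b) Let $B_j\in\mathcal B$ converge to $B_\star$ in $C^{q+1}$ on compact sets, where $q\ge0$. Fix an open set with compact closure in $\{p_1>-1\}$. By (1), for large $j$ the prolongation $\operatorname{pr}(B_j)$ is defined there and has positive factor, and it converges to $G_\star$ in $C^q$. It is also injective there. Indeed, $B_j$ is injective with invertible derivative on a ball containing the relevant base points, and prolongation is its action on tangent hyperplanes.

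If $q=r$, replace every factor of the network in (a) by a sufficiently close member of $\mathcal A$ or $\operatorname{pr}(\mathcal B)$. This preserves the depth.

If $q=0$, part (a) shows that these restricted prolongations form a $0$-universal gate family. By Theorem 4.1 the family is $r$-universal. Choose an approximating network, and replace its strict blocks by members of $\mathcal A$.

(c) The family satisfies (iii), so (8) is available. Apply Theorem 4.2 to $\Theta$ on $\Xi(\mathbb B)$, with both tolerance and scale equal to $t=2^{-k}$. Then (8) gives error $O(2^{-k})$ at depth $O(k)+O(\log k)$. □

*Proof of Proposition 4.4.* Identity base maps are allowed, so consider depth exactly $m$. Put $N=\binom{r+2n}{2n}$.

A strict block is given by $2n+1$ functions of $2n$ variables. Their $r$-jets at a point have $(2n+1)N$ coefficients. Since $n+1\le2n$, the $(r+1)$-jet of a base map has at most
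$$(n+1)\binom{r+1+2n}{2n}\le(n+1)(2n+1)N$$
coefficients. By (1) and the chain rule, the $r$-jet of a network at $0$ is a rational function of these coefficients, taken at the successive intermediate points. Such jets therefore lie in a semialgebraic set of dimension at most $(m+1)(n+2)(2n+1)N$. The closure of this set has the same dimension.

Now let $H$ range over polynomials of degree at most $r$, multiplied by a fixed cutoff equal to one near $0$. The smooth map $H\mapsto j_0^r\Phi_H^1$ has differential $H\mapsto j_0^rX_H$ at $H=0$. This differential is injective because $H=-\alpha(X_H)$. So the jets of flow maps contain a submanifold of dimension
$$\binom{r+2n+1}{2n+1}=\frac{r+2n+1}{2n+1}\,N .$$
Under the hypothesis this exceeds the previous dimension. Some flow map therefore has a jet outside the closure. □

## F ADDITIONAL RELATED WORK

**Criteria and contact architectures.** The closest necessary and sufficient condition we know is due to Cai and Tai (2026). It concerns uniform approximation of general diffeomorphisms by affine flows and the flow of one fixed field. There, rescaling and time reversal are available from the start. Here the gates are individual maps and the strict blocks preserve volume, so resizing and periodicity become relevant.

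Gong et al. (2026) prove density for conformally symplectic maps with constant factor. Theorem 4.1 shows that adding any nonlinear gate to the corresponding contact group gives full universality.

The non-strict layers in the theorem of Lowell et al. (2026) are triangular prolongations, so their work already yields qualitative density for that kind of architecture. They also treat activations of finite smoothness, which we do not. The additions here are the criterion for arbitrary gates, the reduction to one fixed gate, and the depth bounds.

**Sources of the methods.** Lemma A.3 follows the Lie-algebra method of Andersén and Lempert (1992), in the form used by Berger and Turaev (2025, Proposition 2.1). Extracting flows by renormalizing local maps goes back to Nakai (1994) and Loray and Rebelo (2003). The blow-up in Lemma A.1 is the Pansu derivative, and Lemma C.3 uses the classical Koenigs limit for a contraction. Identity (7) resembles the quadratic "differentiators" of Billig and Futorny (2016).

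In Appendix D, the staggered families of separated slabs are inspired by Kolmogorov (1957). The iteration with smoothing is of Nash–Moser type (Moser, 1961), and correcting a residual by commutators is familiar from the Solovay–Kitaev theorem. Proposition 4.4 adapts the classical counting of Taylor coefficients used for superpositions of functions of fewer variables.
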